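\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\proj}{P_{\one^\perp}}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of a Hoeffding Bound for Weighted Sums of Exchangeable Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lee and Kim showed that a centered weighted sum of $N$ bounded exchangeable random variables satisfies Hoeffding's moment generating function bound with the variance proxy inflated by an explicit factor $\Gamma_N=1+3/(2N)+O(N^{-2})$. We give a short, elementary proof of their theorem. It is an induction on $N$ in which one first-order optimality condition removes the largest and the smallest weight. The proof yields the constant $N/(N-1)\le\Gamma_N$, which is optimal for every even $N$ and within $O(N^{-2})$ of optimal for odd $N$.
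\end{abstract}

\section{Introduction}

For independent random variables $Z_1,\ldots,Z_n$ with values in $[-1,1]$ and fixed weights $w\in\R^n$, the inequality of \citet{hoeffding1963} bounds the moment generating function (MGF) of the weighted sum by that of a Gaussian:
\begin{align*}
\E\Biggl[\exp\biggl\{\lambda\sum_{i=1}^n w_i(Z_i-\E Z_i)\biggr\}\Biggr]
\le
\exp\Bigl\{\frac{\lambda^2}{2}\|w\|_2^2\Bigr\},
\qquad \lambda\in\R.
\end{align*}
Permutation tests and sampling without replacement call for a version of this bound in which the variables $X_1,\ldots,X_N$ are only exchangeable, meaning that reordering them does not change their joint law. The sum is then centered at the average of all $N$ variables.

When the weights are equal, the dependence improves concentration \citep{serfling1974,bardenet2015}. When they have both signs, it can make concentration worse, and the exponent has to be multiplied by an inflation factor. \citet{barber2024} obtained a factor $1+O((\log N)/N)$ by averaging a martingale bound over permutations. \citet[Theorem~1]{leekim2026} lowered it to an explicit constant $\Gamma_N=1+3/(2N)+O(N^{-2})$. They also showed that the coefficient $3/2$ cannot be reduced below $1$, and left its optimal value open.

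The proof of Lee and Kim is, to our knowledge, the only earlier proof of their bound. After passing to a Hamming slice, it shows that the worst weight vector of a given norm takes only two values. This step uses second-order Lagrange conditions for a three-variable problem and a sign lemma proved by Hermite interpolation. The resulting hypergeometric MGF is then bounded with a martingale and Hoeffding's lemma.

We keep the passage to a slice and replace the rest by one induction. Consider a weight vector that maximizes the ratio of the MGF to the proposed bound. The ratio has zero derivative in the direction that separates the largest and smallest weights. This equation expresses the MGF through an MGF of the same kind in the other $N-2$ coordinates, and the induction hypothesis then shows that the ratio is at most one. We need no description of the maximizers, no second-order conditions and no martingale. The induction closes with the constant
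\begin{align*}
\kappa_N=\frac{N}{N-1}\le\Gamma_N,
\end{align*}
so it also shows that the optimal first-order coefficient is $1$.

Several ingredients come from earlier work. The reduction to slices, the idea of examining an extremal weight vector, and the lower bound are taken from \citet{leekim2026}. Conditioning on a pair of coordinates with opposite signs is the calculation behind the zero-bias coupling for simple random sampling of \citet{goldstein1997}. See \citet{chatterjee2007} and \citet{goldstein2014} for MGF bounds obtained from exchangeable pairs and zero-bias couplings. The estimate for the remaining weights is the variance inequality of \citet{bhatia2000}, whose one-line proof we include. What we add is the use of the pair calculation at a maximizer, for the two extreme weights, as an induction step.

Section~\ref{sec:results} states the results and Section~\ref{sec:proof} proves the MGF bound. Section~\ref{sec:aux} evaluates $\Gamma_N$ and recalls the lower bound.

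\section{Main Results}\label{sec:results}

We follow the notation of \citet{leekim2026}. Throughout, $N\ge2$ and $\one\in\R^N$ is the all-ones vector. We write $\proj$ for the orthogonal projection onto the space $\one^\perp$ of vectors whose coordinates sum to zero. For $n\le N$, appending $N-n$ zeros to $w\in\R^n$ gives $\widetilde w\in\R^N$. The two constants are
\begin{align}\label{eq:constants}
\kappa_N=\frac{N}{N-1},
\qquad
\Gamma_N=\max_{1\le s\le\lfloor N/2\rfloor}\frac{N(N-s)}{s}\sum_{\ell=N-s}^{N-1}\frac{1}{\ell^2}.
\end{align}

\begin{theorem}\label{thm:main}
Suppose that $X_1,\ldots,X_N$ are exchangeable with values in $[-1,1]$, and denote their average by $\bar X_N$. For every $n\le N$, $w\in\R^n$ and $\lambda\in\R$,
\begin{align}\label{eq:main}
\log\E\Biggl[\exp\biggl\{\lambda\sum_{i=1}^n w_i(X_i-\bar X_N)\biggr\}\Biggr]
\le
\frac{\lambda^2}{2}\kappa_N\|\proj\widetilde w\|_2^2
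\le
\frac{\lambda^2}{2}\Gamma_N\|\proj\widetilde w\|_2^2.
\end{align}
In addition, $\Gamma_N=1+3/(2N)+O(N^{-2})$, and
\begin{align}\label{eq:closed}
\Gamma_N=
\begin{cases}
\displaystyle N\sum_{\ell=N/2}^{N-1}\ell^{-2}, & N\text{ even},\\[1.4em]
\displaystyle \frac{N(N+1)}{N-1}\sum_{\ell=(N+1)/2}^{N-1}\ell^{-2}, & N\text{ odd}.
\end{cases}
\end{align}
\end{theorem}

The usual Chernoff argument turns \eqref{eq:main} into a tail bound.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, suppose that $\proj\widetilde w\ne0$ and $0<\delta<1$. Then
\begin{align*}
\mP\biggl\{\sum_{i=1}^n w_i(X_i-\bar X_N)\ge\|\proj\widetilde w\|_2\sqrt{2\kappa_N\log(1/\delta)}\biggr\}\le\delta.
\end{align*}
\end{corollary}

\paragraph{Comparison with Theorem~1 of \citet{leekim2026}.}
Deleting the middle expression in \eqref{eq:main} leaves exactly their theorem. The constants $\kappa_N$ and $\Gamma_N$ agree for $N=2,3$, and $\kappa_N<\Gamma_N$ for all $N\ge4$ by Lemma~\ref{lem:gamma}.

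\paragraph{Optimality.}
Write $C_N^\star$ for the least number that can stand in place of $\kappa_N$ in the first inequality of \eqref{eq:main}, for all $X$, $w$ and $\lambda$. Combining Theorem~\ref{thm:main} with the lower bound of \citet[Proposition~1]{leekim2026} gives the following.

\begin{proposition}\label{prop:optimal}
If $N$ is even, then $C_N^\star=N/(N-1)$. If $N$ is odd, then
\begin{align*}
\frac{N+1}{N}\le C_N^\star\le\frac{N}{N-1}.
\end{align*}
Hence $C_N^\star=1+1/N+O(N^{-2})$.
\end{proposition}

This answers the question of Lee and Kim about the first-order coefficient. We do not determine the exact value of $C_N^\star$ for odd $N$.

\begin{remark}
For $w_1=\cdots=w_n=1$ we have $\|\proj\widetilde w\|_2^2=n(N-n)/N$, so Theorem~\ref{thm:main} gives the variance proxy $n(N-n)/(N-1)$. The factor $1-(n-1)/N$ of \citet{serfling1974} is thus replaced by $1-(n-1)/(N-1)$, the correction that appears in the variance of the sample sum.
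\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

\begin{proof}
The term $s=1$ in the maximum in \eqref{eq:constants} equals $\kappa_N$, which gives the second inequality in \eqref{eq:main}. The closed form and the expansion of $\Gamma_N$ are checked in Lemma~\ref{lem:gamma} and are not used here. To prove the first inequality, we pass to a slice, derive an identity at a maximizer, and apply the induction hypothesis to it.

\paragraph{Reduction to Hamming slices.}
This step follows \citet{leekim2026}. With $a=\lambda\proj\widetilde w\in\one^\perp$, the exponent on the left of \eqref{eq:main} is $a^\top X$. For $x\in[-1,1]^N$, let $\Phi(x)$ be the average of $\exp(a^\top x_\pi)$ over all permutations $\pi$ of the coordinates. Exchangeability and the convexity of $\Phi$ give
\begin{align*}
\E e^{a^\top X}=\E\Phi(X)\le\max_{v\in\{\pm1\}^N}\Phi(v).
\end{align*}
A random permutation of $v$ is uniform on a Hamming slice, that is, on the set of vectors in $\{\pm1\}^N$ with a given number $k$ of entries $+1$. So it is enough to prove that, for $\xi$ uniform on any slice,
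\begin{align}\label{eq:slice}
f(a):=\E e^{a^\top\xi}\le\exp\Bigl\{\frac{\kappa_N}{2}\|a\|_2^2\Bigr\}
\qquad\text{for all }a\in\one^\perp.
\end{align}

We prove \eqref{eq:slice} for all $k$ by induction on $N$. If $k\in\{0,N\}$, then $a^\top\xi=0$ and there is nothing to prove. If $N=2$, $k=1$ and $a=(t,-t)$, then \eqref{eq:slice} is the standard inequality $\cosh(2t)\le e^{2t^2}$. From now on let $N\ge3$ and $1\le k\le N-1$. Put $\mu=2k/N-1$, so that $\sum_i\xi_i=N\mu$.

\paragraph{An identity at the maximizer.}
Since $0<f(a)\le e^{\sqrt N\|a\|_2}$, the ratio $f(a)\exp\{-\kappa_N\|a\|_2^2/2\}$ is positive and tends to zero at infinity. It therefore attains its maximum on $\one^\perp$, and it suffices to verify \eqref{eq:slice} at a maximizer $a$. The case $a=0$ is trivial. Otherwise, relabel the coordinates so that $a_1$ is the largest and $a_2$ the smallest, and put $d=a_1-a_2>0$. The derivative of the ratio in the direction $(1,-1,0,\ldots,0)\in\one^\perp$ vanishes at $a$, which says that
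\begin{align}\label{eq:stationary}
\kappa_N\,d\,f(a)=\E\bigl[(\xi_1-\xi_2)e^{a^\top\xi}\bigr].
\end{align}
Only the events $(\xi_1,\xi_2)=(1,-1)$ and $(\xi_1,\xi_2)=(-1,1)$ contribute to the right side. Each has probability
\begin{align}\label{eq:pair}
\frac{k(N-k)}{N(N-1)}=\frac{\kappa_N(1-\mu^2)}{4}.
\end{align}
Given either event, $(\xi_3,\ldots,\xi_N)$ has the law of a vector $\eta$ that is uniform on the slice of $\{\pm1\}^{N-2}$ with coordinate sum $N\mu$. Center the remaining weights by setting
\begin{align*}
m=\frac{a_3+\cdots+a_N}{N-2},
\qquad
c=(a_3-m,\ldots,a_N-m),
\qquad
b=Nm.
\end{align*}
On the two events we have $\xi_1-\xi_2=\pm2$, and $a^\top\xi$ is distributed as $\pm d+b\mu+c^\top\eta$. Dividing \eqref{eq:stationary} by $\kappa_N d$ thus gives
\begin{align}\label{eq:identity}
f(a)=(1-\mu^2)e^{b\mu}\cdot\frac{\sinh d}{d}\cdot\E e^{c^\top\eta}.
\end{align}
Here $(1-\mu^2)e^{b\mu}\le e^{b\mu-\mu^2}\le e^{b^2/4}$. Also $(\sinh d)/d\le e^{d^2/6}$, by comparing Taylor coefficients and using $(2j+1)!\ge6^jj!$. Hence
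\begin{align}\label{eq:recursion}
2\log f(a)\le\frac{b^2}{2}+\frac{d^2}{3}+2\log\E e^{c^\top\eta}.
\end{align}

\paragraph{The induction step.}
From $a_1+a_2=-(N-2)m=2m-b$ we get $a_1-m=(d-b)/2$ and $m-a_2=(d+b)/2$. Since $a\in\one^\perp$,
\begin{align}\label{eq:norm}
\|a\|_2^2=\sum_{i=1}^N(a_i-m)^2-Nm^2=\|c\|_2^2+\frac{d^2+b^2}{2}-\frac{b^2}{N}.
\end{align}
Since every weight lies between $a_2$ and $a_1$, and the entries of $c$ sum to zero,
\begin{align}\label{eq:bd}
0\le\sum_{i=3}^N(a_1-a_i)(a_i-a_2)=(N-2)\frac{d^2-b^2}{4}-\|c\|_2^2.
\end{align}
This is the Bhatia--Davis inequality. In particular, $b^2\le d^2$. We claim that
\begin{align}\label{eq:claim}
2\log\E e^{c^\top\eta}-\kappa_N\|c\|_2^2\le\frac{d^2-b^2}{2(N-1)}+\frac{d^2}{6}.
\end{align}
If $N=3$, then $c=0$, so the left side is zero and the claim holds. If $N\ge4$, the induction hypothesis for $N-2$ and then \eqref{eq:bd} bound the left side by
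\begin{align*}
(\kappa_{N-2}-\kappa_N)\|c\|_2^2
=\frac{2\|c\|_2^2}{(N-1)(N-3)}
\le\frac{d^2-b^2}{2(N-1)}+\frac{d^2-b^2}{2(N-1)(N-3)}.
\end{align*}
The last fraction is at most $d^2/6$ because $(N-1)(N-3)\ge3$, and \eqref{eq:claim} follows.

Substituting \eqref{eq:claim} into \eqref{eq:recursion} yields
\begin{align*}
2\log f(a)
\le\kappa_N\|c\|_2^2+\frac{d^2+b^2}{2}+\frac{d^2-b^2}{2(N-1)}
=\kappa_N\|a\|_2^2,
\end{align*}
where the equality is \eqref{eq:norm} multiplied by $\kappa_N$. This is \eqref{eq:slice}.
\end{proof}

\section{Auxiliary Results and Proofs}\label{sec:aux}

The remaining assertions about $\Gamma_N$ follow from writing each term of the maximum in \eqref{eq:constants} as a weighted average.

\begin{lemma}\label{lem:gamma}
The maximum in \eqref{eq:constants} is attained only at $s=\lfloor N/2\rfloor$. Consequently \eqref{eq:closed} holds, and $\Gamma_N>\kappa_N$ for $N\ge4$. As $N\to\infty$, we have $\Gamma_N=1+3/(2N)+O(N^{-2})$.
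\end{lemma}

\begin{proof}
Let $q_\ell=1/\ell-1/(\ell+1)$. Then $\ell^{-2}=q_\ell(1+1/\ell)$ and $\sum_{\ell=N-s}^{N-1}q_\ell=s/\{N(N-s)\}$. The $s$th term of the maximum is therefore the average of the numbers $1+1/\ell$ over $N-s\le\ell\le N-1$, with weights proportional to $q_\ell$. Increasing $s$ by one brings in a number larger than all the previous ones, so the average strictly increases from its value $\kappa_N$ at $s=1$. This proves all but the last assertion.

For $s=\lfloor N/2\rfloor$, the same representation gives
\begin{align*}
\Gamma_N-1
&=\frac{N(N-s)}{s}\sum_{\ell=N-s}^{N-1}\frac{1}{\ell^2(\ell+1)}\\
&=\bigl(N+O(1)\bigr)\biggl(\int_{N/2}^N\frac{dx}{x^3}+O(N^{-3})\biggr)
=\frac{3}{2N}+O(N^{-2}),
\end{align*}
since each summand differs from $\int_\ell^{\ell+1}x^{-3}\,dx$ by $O(N^{-4})$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:optimal}}

\begin{proof}
Theorem~\ref{thm:main} gives $C_N^\star\le\kappa_N$. For the lower bound we repeat the variance argument of \citet{leekim2026}. Let $\xi$ be uniform on the slice with $k=\lfloor N/2\rfloor$, put $\mu=2k/N-1$, and fix a nonzero $a\in\one^\perp$. By \eqref{eq:pair}, $\E[\xi_i\xi_j]=1-\kappa_N(1-\mu^2)$ for $i\ne j$. Since $\E[a^\top\xi]=0$ and $\sum_{i\ne j}a_ia_j=-\|a\|_2^2$, it follows that
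\begin{align*}
\Var(a^\top\xi)=\kappa_N(1-\mu^2)\|a\|_2^2.
\end{align*}
Apply the inequality defining $C_N^\star$ with $X=\xi$ and $w=a$, divide by $\lambda^2$, and let $\lambda\to0$. This gives $C_N^\star\ge\kappa_N(1-\mu^2)$. For even $N$ we have $\mu=0$, and the bound is $\kappa_N$. For odd $N$ we have $\mu=-1/N$, and the bound is $(N+1)/N$.
\end{proof}

\end{document}
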